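# Sharp Limits on Entropy-Adaptive Certificates for the Empirical Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sweep over $M$ inference recipes reports the one with the fewest errors on $n$ calibration examples. Li and Long showed that this winner can be certified at failure level $\delta$ with expected kl-radius $H+O(\log(n/\delta))$, where $H$ is the entropy of the winner's identity. Their prior must equal the winner's law, which depends on the unknown risks. We determine the cost of not knowing that law, over all certificates that may inspect the full loss matrix. Under independent Bernoulli losses with a fixed tie-breaking order, a second Kraft inequality characterizes, up to a universal constant, every attainable relation between entropy and expected radius. In particular, the best factor multiplying $1+H$ has order $\delta^{-1}\log(1+\delta\log M)$, and this much is paid even on a law with $H<1$. No function of $H$ and $\delta$ alone bounds the expected radius. For independent Gaussian scores the best factor is bounded in $M$, and we find its exact asymptotics: $(\frac12+o(1))\log^2(1/\delta)$.

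## 1 Introduction

A test-time scaling pipeline is usually chosen by trying many recipes on one labeled set and keeping the best. The winner's measured error is optimistic, so a certificate for its true error must pay for the selection. A union bound pays $\log M$ nats. This is wasteful when only a few of the $M$ recipes have a real chance of winning.

Li and Long [1] identify a better target. Suppose that the winner has law $\rho$ and entropy $H$. Their PAC-Bayes certificate with prior $\rho$ has expected radius
$$H+\log\bigl(2\sqrt n\,n(n+1)/\delta\bigr).\tag{1}$$
They also prove a Kraft inequality showing that per-recipe certificates cannot improve on $H$ by more than $O(\log n)$. However, $\rho$ is determined by the risks that we are trying to bound, and every fixed prior pays at least $\log M$ on some law with $H=0$. This leaves a question: *can a certificate that reads all the calibration data reach the entropy benchmark without being told the winner's law?*

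We show that it cannot, and we determine how close it can come. The obstruction is a second Kraft inequality. The inequality in [1] divides the failure probability among recipes, and a radius $r$ uses a share of about $e^{-r}$. Ours divides it among the possible values of the entropy, and a radius $r$ uses a share of about $1/r$. As a result, the confidence level multiplies the entropy, whereas in (1) it only adds to it. The divergence of the harmonic series then costs a further factor $\log\log M$.

**Contributions.**

1. *A Kraft inequality across entropies (Section 3):* a necessary condition on the expected radii of every valid certificate for the winner.
2. *A matching certificate (Section 3.2):* a construction with no prior on recipes, which shows that the condition is sufficient up to a constant.
3. *The sharp Gaussian price (Section 4):* lower and upper bounds that agree in their leading constant as $\delta\to0$.

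## 2 Setup: winners, certificates, and radius profiles

We work in the model used for the lower bounds of [1]. Logarithms are natural, and $c,C$ denote positive universal constants that may change between lines. Let $\mathrm{kl}$ be binary relative entropy, and put $\mathrm{kl}_+(x\Vert p)=\mathrm{kl}(x\Vert p)$ for $p>x$ and $0$ otherwise.

**Definition 1 (Sweep and winner).** A *law* is a vector $L\in[0,1]^M$. The data are an $n\times M$ matrix of independent losses, with Bernoulli$(L_a)$ entries in column $a$. Let $K_a$ be the sum of that column. The *winner* $\hat a$ is the smallest index minimizing $K_a$, and $\hat K=K_{\hat a}$. Write $\rho$ for the distribution of $\hat a$ and $H=H(L)$ for its entropy.

The fixed order models a preference for the cheaper of two tied recipes.

**Definition 2 (Certificate).** A *certificate* $U\in[0,1]$ is any measurable function of the matrix and an independent random seed. It is *valid* if $\mathbb P_L\{L_{\hat a}\le U\}\ge1-\delta$ for every $L$. Its *radius* is $r=n\,\mathrm{kl}_+(\hat K/n\Vert U)$.

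A bound that survives optional stopping or coupled losses is valid in this sense, so our lower bounds apply to it. The entropy floor in [1] concerns bounds that read one column at a time. We first record that $\log(1/\rho(\hat a))$, whose mean is $H$, is also the right benchmark for unrestricted certificates.

**Proposition 1 (A floor on every law).** *Let $n\ge2$ and $\eta>0$. For every valid certificate and every law, with probability at least $1-\delta-\eta$,*
$$r\ge\log\frac1{\rho(\hat a)}-\frac12\log(2n)-\log\frac1\eta .$$

**Definition 3 (Profile).** A *profile* is a nondecreasing map $\psi:\{1,2,\dots\}\to[1,\infty]$ with $\psi(1)<\infty$. It is *attainable* if a single valid certificate satisfies
$$\mathbb E_L\,r\le\psi(\lfloor H(L)\rfloor+1)\qquad\text{for every $L$ with }\min_aL_a\le\tfrac12 .$$

Thus coverage is required on all laws, and a small radius is required whenever some recipe is right at least half the time.

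## 3 One Kraft inequality for all entropies

For a profile $\psi$, define
$$\psi_*(j)=\min_{i\le j}\frac ji\,\psi(i),\qquad \mathcal K(\psi)=\sum_{j\ge1:\ \psi_*(j)\le\log M}\frac1{\psi_*(j)} .$$
The map $\psi_*\le\psi$ is itself a profile, and $\psi_*(j)/j$ is nonincreasing. The sum stops at radius $\log M$ because the union bound already provides a radius of that order.

**Theorem 2 (Attainable profiles).** *Let $M\le e^{n/8}$ and $1/M\le\delta\le1/16$.*

1. *Kraft inequality: if $\psi$ is attainable, then $\mathcal K(33\psi)\le25\delta$.*
2. *Achievability: if $\mathcal K(\psi)\le\delta$, then $C\psi$ is attainable.*

Since $\mathcal K(s\psi)\le\mathcal K(\psi)/s$ for $s\ge1$, the two parts determine the attainable profiles up to a universal factor. The range $M\le e^{n/8}$ is that of [1, Prop. D.2]. All proofs are in the appendix.

The lower bound compares two explanations for a winner with no errors. It may be a perfect recipe, or it may be an imperfect one that was lucky. A perfect recipe is seldom beaten, so its law has low entropy and calls for a small radius. Conditional on the luck, however, the two data sets have the same distribution. We place lucky recipes at every scale of risk within one law, so that their failure probabilities add.

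### 3.1 The price of not knowing the winner's law

**Corollary 3 (Optimal factor).** *Under the assumptions of Theorem 2, let*
$$\Gamma=\frac{\log(1+\delta\log M)}{\delta}.$$
*Some valid certificate has $\mathbb E_Lr\le C\,\Gamma\,(1+H)$ whenever $\min_aL_a\le\frac12$. Every valid certificate has $1+\mathbb E_Lr\ge c\,\Gamma$ on some such law with $H<1$.*

At fixed $\delta$, the factor grows like $\delta^{-1}\log\log M$. For $\delta\le1/\log M$ it has order $\log M$. In that range, no certificate improves the worst case of the union bound by more than a constant, even among laws with less than one nat of entropy.

An additive allowance like the one in (1) does not remove the loss.

**Corollary 4 (Additive overhead).** *Under the same assumptions, suppose a valid certificate has $\mathbb E_Lr\le\kappa H+A$ whenever $\min_aL_a\le\frac12$, with $\kappa\ge1$ and $A\ge0$. Then*
$$\kappa\ge\frac1{825\,\delta}\log\frac{\log M}{33(\kappa+A)} .$$

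For example, fix $\delta$ and $\gamma\in(0,1)$, take $M=\lfloor e^{n^\gamma}\rfloor$, and allow $A=O(\log n)$. Then $\kappa\ge c\gamma\,\delta^{-1}\log n$ for large $n$. The term $\log n$, which is additive in (1), becomes a factor.

**Remark 5 (Other tie-breakers).** A factor of order $\min\{\log M,1/\delta\}$ is lost under any tie-breaking rule. For every valid certificate, some law has $H\le\log2+4\delta\log M$ and $\mathbb P\{r\ge\log M\}\ge\frac12$.

### 3.2 Attaining the bound: a prior on ranks

Our certificate gives the winner $d$ extra errors and checks how far it falls in the ranking. If it stays near the top, this is evidence that it did not emerge by luck from a large crowd.

Order pairs $(k,a)$ lexicographically. For a count vector $K$, define the rank
$$J_a(K)=1+\#\{b\ne a:\ K_b\ge1,\ (K_b,b)<(K_a,a)\}.$$
Let $f(i)=\mathbf 1\{\psi_*(i)\le\log M\}/\psi_*(i)$. For $d\in\{1,2,4,\dots\}$, put $u=\lfloor K_a/d^2\rfloor$ and
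$$\pi_{a,d}(K)=\tfrac1{12}\,u\,f\bigl(uJ_a(K)\bigr),$$
provided that $u\ge1$ and one of the following holds:

- $d=1$ and $K_a\le1+\min_bK_b$;
- $d\ge2$ and $J_a(K)\le3$.

Otherwise put $\pi_{a,d}(K)=0$. The ratios of binomial probabilities are
$$\theta_j(p)=\frac{(n-j)p}{(j+1)(1-p)},\qquad\Theta_d(k,p)=\prod_{j=k}^{k+d-1}\theta_j(p).$$
Writing $e_a$ for the $a$th unit vector, the *rank certificate* $U$ is the supremum of all $p\in[0,1)$ such that
$$n\,\mathrm{kl}_+(\hat K/n\Vert p)\le\log\frac{2M}\delta\qquad\text{and}\qquad\Theta_d(\hat K,p)\,\pi_{\hat a,d}(K+de_{\hat a})\le1\ \text{ for all }d.\tag{2}$$
Validity follows from a short change of variables. The main work is to show that the winner's entropy controls the crowding at the top of the ranking.

> **Takeaway.** The benchmark (1) needs a correct forecast of the winner. A certificate that must work without one loses a factor of order $\Gamma$ in the worst case, and the rank certificate loses no more.

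## 4 Why the loss persists without ties

The Bernoulli lower bound uses perfect recipes and tied counts. Neither occurs in the Gaussian model, which describes standardized empirical risks at large $n$.

Let $X_a\sim N(\mu_a,1)$ be independent and let $\hat a=\arg\min_aX_a$. A certificate $U$ is valid if $\mathbb P_\mu\{\mu_{\hat a}\le U\}\ge1-\delta$ for all $\mu$. Its radius is $r=\frac12(U-X_{\hat a})_+^2$. A union bound weighted by $\rho$ gives $\mathbb Er=H+\log(1/\delta)$.

Let $\kappa(\delta)$ be the infimum of all $\kappa$ with the following property: for some finite $A$ and every $M$, a valid certificate satisfies $\mathbb E_\mu r\le\kappa H+A$ for all $\mu\in\mathbb R^M$.

**Theorem 6 (Sharp Gaussian price).** *As $\delta\to0$,*
$$\kappa(\delta)=\bigl(\tfrac12+o(1)\bigr)\log^2(1/\delta).$$
*For the upper bound, fix $j\ge3$ and let $y=\log(j/\delta)$. Let $D=X_{(j+1)}-X_{(1)}$, with $D=\infty$ if $M\le j$. Then $U=X_{\hat a}+\sqrt{2y+y^2/D^2}$ is valid, and*
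$$\mathbb E_\mu r\le y+\tfrac12c_j\,y^2(H+2),\qquad c_j=\sum_{i\ge0}\frac{i+1}{(1+i/2)^j}.$$

The lower bound allows $A$ to depend on $\delta$ in any way. In root-mean-square width, the cost of adaptation is a factor asymptotic to $\log(1/\delta)/\sqrt2$.

## 5 Related work

| Setting | Best guarantee on the expected radius |
|---|---|
| Prior equal to the winner's law [1] | $H+O(\log(n/\delta))$ |
| No forecast, Bernoulli (Corollary 3) | $\Theta\bigl(\delta^{-1}\log(1+\delta\log M)\bigr)\,(1+H)$ |
| No forecast, Gaussian (Theorem 6) | $(\frac12+o(1))\log^2(1/\delta)\,H+O_\delta(1)$ |

**Entropy and oracle priors.** The closest work is [1, Thm. D.1 and Prop. D.2], which builds on Langford's tightness construction [2]. Its lower bounds are compatible with a certificate that attains (1) on all laws at once. Corollary 4 excludes this. Russo and Zou [3] show that the Gaussian winner's mean squared error is comparable to $H$ up to additive constants. Lemmas A.1 and A.2 follow their idea of comparing error with surprise. Oracle priors and their data-dependent substitutes are studied in [4], and shell bounds [5] use the observed histogram of errors.

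**Inference on winners.** Adaptive intervals include hybrid inference [6], the zoom correction [7], and recent Gaussian intervals that adapt to the number of plausible winners [8]. We claim no priority for Gaussian adaptivity itself, and conditioning on the best $j$ scores is the device of Reid, Taylor and Tibshirani [9]. The contribution of Theorem 6 is the lower bound and the matching constant.

**Lower bounds.** Hoff and Tokdar [10] prove that exact coverage conditional on the selection forces infinite expected width. We require only marginal coverage. For dependent binomials, [11] gives a worst-case lower bound of order $\sqrt{\log M/n}$ on deterministic widths. Gastpar et al. [12] rule out uniformly tight generalization bounds in overparameterized settings. We share their idea of confusing a planted solution with a lucky one. To our knowledge, neither Theorem 2 nor the rate $\Gamma$ has appeared before.

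## 6 Discussion

The results suggest two principles.

1. *A good forecast cannot be fully replaced by the calibration data.* Data-dependent priors, resampling and pooling across recipes all fall under Definition 2, provided that the full-sample winner is reported.
2. *Adaptation becomes harder as confidence rises.* Its cost is squared-logarithmic in $1/\delta$ for Gaussian scores. For Bernoulli losses it is nearly linear in $1/\delta$ until it reaches $\log M$.

The Bernoulli constants are not optimized and give no useful numbers for sweeps of a few dozen recipes. The iterated logarithm is proved only for a fixed tie-breaking order. Our upper bounds assume independent recipes and a fixed sample size. Whether shared examples and seeds raise the price above $\Gamma$ remains open.

# Appendix

Appendix A collects tools and proves Proposition 1. Appendix B proves the Bernoulli lower bounds and the corollaries. Appendix C analyzes the rank certificate, and Appendix D proves Theorem 6.

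## A Auxiliary results

We use the Chernoff bound $\mathbb P\{n\,\mathrm{kl}_+(K_a/n\Vert L_a)>t\}\le e^{-t}$ and its two-sided form with $2e^{-t}$. We also use the standard inequalities
$$\frac{(x-p)^2}{2\max\{x,p\}}\le\mathrm{kl}(x\Vert p)\le\frac{(x-p)^2}{p(1-p)}.\tag{3}$$

**Lemma A.1 (Selected deviations).** *Let $b\ge1$. If $g_a\ge0$ and $\mathbb P\{g_a>t\}\le be^{-t}$ for all $a$ and $t\ge0$, then $\mathbb Eg_{\hat a}\le H+1+\log b$.*

*Proof.* We have $\mathbb E[g_a;\hat a=a]\le\int_0^\infty\min\{\rho(a),be^{-t}\}\,dt=\rho(a)\bigl(1+\log(b/\rho(a))\bigr)$. Sum over $a$. ∎

**Lemma A.2 (Surprise of the winner).** *Let $T_1,\dots,T_M$ be independent and almost surely distinct, with values in $\mathbb R$ or a finite ordered set. Let $T=T_{\hat a}$ be their minimum, $F_a(t)=\mathbb P\{T_a\le t\}$ and $S(t)=\mathbb P\{T\ge t\}$. Then $\rho(\hat a)\ge F_{\hat a}(T)S(T)$ and $\mathbb P\{S(T)\le\eta\}\le\eta$.*

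*Proof.* Up to a null event, $a$ wins whenever $T_a\le t$ and all other $T_b\ge t$. Independence gives $\rho(a)\ge F_a(t)S(t)$ for every $t$. The second claim is the probability integral transform. ∎

**Lemma A.3 (A quadratic-linear function).** *The function $\omega(x)=x^2/(1+x)$ is increasing and convex on $[0,\infty)$. Moreover:*

- *(a) $\omega(sx)\le s^2\omega(x)$ for $s\ge1$, and $\omega(x+y)\le2\omega(x)+2\omega(y)$;*
- *(b) $x\le1+\omega(x)$ and $\min\{x,x^2\}\le2\omega(x)$;*
- *(c) $\omega'(x)y\le\frac12\omega(x)+8\omega(y)$;*
- *(d) $\omega(y^{1/d}-1)\le y/d^2$ for $y,d\ge1$.*

*Proof.* Convexity, (a) and (b) follow from the definition and from $\omega(x)=x-1+1/(1+x)$. For (c), note that $x\omega'(x)\le2\omega(x)$. This settles the case $y\le x/4$. Otherwise $\omega'(x)y\le\omega'(4y)y\le\frac12\omega(4y)\le8\omega(y)$. For (d), use $\omega(e^v-1)=2(\cosh v-1)$ and $\cosh(v/d)-1\le(\cosh v-1)/d^2$. ∎

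*Proof of Proposition 1.* Apply Lemma A.2 to $T_a=(K_a,a)$. We have
$$\mathbb P\{K_a\le k\}\ge e^{-n\,\mathrm{kl}_+(k/n\Vert L_a)}/\sqrt{2n}.$$
For $k<nL_a$, the right side is already a lower bound on $\mathbb P\{K_a=k\}$ [1, Lemma B.3]. For $k\ge nL_a$, the left side is at least $\frac12$, because a binomial median is at most $\lceil nL_a\rceil$. On $\{L_{\hat a}\le U\}\cap\{S(T)>\eta\}$ we obtain $\rho(\hat a)\ge\eta e^{-r}/\sqrt{2n}$. ∎

## B The Kraft inequality is necessary

### B.1 Lucky recipes at every scale (Theorem 2, part 1)

*Step 1: The recipes.* Put $s_2=0$, and for $a\ge2$ define
$$G_a=33\,\psi_*(\lfloor s_a\rfloor+1),\qquad q_a=e^{-G_a},\qquad s_{a+1}=s_a+q_a(G_a+1).$$
Every increment is below $\frac12$, and the increments are constant while $s_a$ stays in an interval $[j-1,j)$. Hence the increments made from that interval total at least $\frac12$. With $G=33\psi_*(j)$, the corresponding $q_a$ sum to at least $1/(2G+2)\ge1/(3G)$.

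Let $\sigma=\sum_{a=2}^Mq_a$. If $G_M\le\log M$, then $\sigma\ge(M-1)/M\ge\frac23$. Otherwise the sum includes every $a$ with $G_a\le\log M$. In both cases,
$$\sigma\ge\min\bigl\{\tfrac23,\ \tfrac13\mathcal K(33\psi)\bigr\}.\tag{4}$$
Define the law $L^0$ by $L^0_1=1/n$ and $L^0_a=1-e^{-G_a/n}$ for $2\le a\le M$. Under it, $\mathbb P\{K_a=0\}=q_a$. Let $P_a$ be the distribution of the data under $L^0$, given $K_1=1$ and $K_a=0$.

*Step 2: Low entropy forces a small radius under $P_a$.* Fix $a\ge2$. Let $j=\lfloor s_a\rfloor+1$, take any $i\le j$, and put $p=i/(4j)$. Modify $L^0$ by setting $L_1=p/n$ and $L_a=0$.

Under this law, recipe 1 wins if $K_1=0$. Otherwise, which has probability at most $p$, the winner is determined by the indicators $\mathbf 1\{K_b=0\}$ for $2\le b<a$. Each indicator has entropy at most $q_b(G_b+1)$. Therefore
$$H\le\log2+ps_a<\log2+i/4<i,$$
and attainability gives $\mathbb Er\le\psi(i)$.

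The event $K_1=1$ has probability $p(1-p/n)^{n-1}\ge p/e$. Given this event, the error in column 1 is at a uniform position, whatever the value of $p$. So the data have conditional distribution $P_a$, and $\mathbb E_{P_a}r\le4e\,j\psi(i)/i$. Minimizing over $i$ gives
$$\mathbb E_{P_a}r\le11\psi_*(j)=G_a/3 .$$

*Step 3: The failures add under $L^0$.* Under $P_a$ we have $\hat K=0$, so $r=-n\log(1-U)$. Thus $r<G_a$ is equivalent to $U<L^0_a$. Markov's inequality and a union bound give
$$P_a\{\hat a=a,\ U<L^0_a\}\ge\Bigl(\tfrac23-\sum_{2\le b<a}q_b\Bigr)_+ .$$
The conditioning event for $P_a$ has probability at least $q_a/e$ under $L^0$, and the events $\{\hat a=a\}$ are disjoint. Validity at $L^0$ therefore requires
$$e\delta\ge\sum_{a=2}^Mq_a\Bigl(\tfrac23-\sum_{2\le b<a}q_b\Bigr)_+\ge\int_0^\sigma\bigl(\tfrac23-v\bigr)_+dv\ge\tfrac13\min\{\sigma,\tfrac23\}.$$
Since $3e\delta<\frac23$, we get $\sigma\le3e\delta$. Now (4) gives $\mathcal K(33\psi)\le9e\delta\le25\delta$. ∎

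### B.2 Deriving Corollaries 3 and 4 and Remark 5

Suppose $\psi$ is attainable and $\psi_*(j)=\kappa j+A$. Comparing the Kraft sum with an integral gives
$$25\delta\ge\mathcal K(33\psi)\ge\frac1{33\kappa}\log\frac{\log M}{33(\kappa+A)}.\tag{5}$$
Taking $\psi(j)=\kappa j+A$ proves Corollary 4.

For the lower bound in Corollary 3, let $\kappa$ be the supremum of $1+\mathbb E_Lr$ over laws with $H<1$ and $\min_aL_a\le\frac12$. We may assume that it is finite. The profile with $\psi(1)=\kappa$ and $\psi(j)=\infty$ for $j\ge2$ is attainable, and $\psi_*(j)=\kappa j$. Put $x=\delta\log M$ and $v=33\kappa\delta$. Then (5) reads $ve^{25v}\ge x$. Hence $e^{26v}\ge1+x$, and $\kappa\ge\Gamma/858$.

For the upper bound, take $\psi(j)=2\Gamma j$ and $z=x/(2\log(1+x))$. Then $\mathcal K(\psi)=(2\Gamma)^{-1}\sum_{j\le z}1/j$, which vanishes if $z<1$. If $z\ge1$, then $x>2$ and $z\le x$, so the harmonic sum is at most $1+\log x\le2\log(1+x)$. In both cases $\mathcal K(\psi)\le\delta$, and part 2 of Theorem 2 applies.

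For Remark 5, give every recipe probability $4\delta/M$ of making no errors. Let $P_a$ now be this law conditioned on $K_a=0$, which is the law with $L_a$ replaced by $0$. Under any tie-breaker, $P_a\{\hat a\ne a\}\le4\delta$. Fano's inequality gives $H\le\log2+4\delta\log M$. As in Step 3,
$$\delta\ge\frac{4\delta}M\sum_a\bigl(1-4\delta-P_a\{r\ge\log M\}\bigr).$$
So some $a$ has $P_a\{r\ge\log M\}\ge\frac34-4\delta\ge\frac12$. ∎

## C The Kraft inequality is sufficient

We prove part 2 of Theorem 2. Since $\psi_*\le\psi$, we may assume $\psi=\psi_*$. The function $f$ is nonincreasing and $\sum_if(i)\le\delta$. Throughout, $d$ is a power of two.

### C.1 Validity

*Step 1: The weights total at most $\delta/2$.* Fix a count vector. Recipes with positive counts have distinct ranks. For $d=1$, at most two values of $u$ occur, and each contributes at most $\frac1{12}\sum_juf(uj)\le\delta/12$.

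For $d\ge2$, at most three recipes contribute. Fix one and write $u_d=\lfloor K_a/d^2\rfloor$. Since $u_{2d}\le u_d/4$,
$$\sum_{d:\,u_d\ge1}u_df(u_d)\le\frac43\sum_d\ \sum_{u_{2d}<i\le u_d}f(i)\le\frac43\delta .$$
The total weight is at most $(2\delta+4\delta)/12=\delta/2$.

*Step 2: Shifting one count.* For $0<L_a<1$ and $F\ge0$, reindexing the binomial sum gives
$$\mathbb E\bigl[\Theta_d(K_a,L_a)F(K+de_a)\bigr]=\mathbb E[F(K);K_a\ge d].$$
This is the binomial form of Robbins's identity [13]. Take $F=\pi_{a,d}$, and sum over $d$ and over these $a$. By Markov's inequality, with probability at least $1-\delta/2$, every term $\Theta_d(K_a,L_a)\pi_{a,d}(K+de_a)$ is at most one.

The first condition of (2) fails at $p=L_{\hat a}$ with probability at most $\delta/2$, by the Chernoff and union bounds. Thus, outside an event of probability $\delta$, a winner with risk in $(0,1)$ is covered. A risk of $0$ is always covered. A risk of $1$ forces $\hat K=n$, and then $U=1$.

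### C.2 From ranks to the radius

We always have $r\le\log(2M/\delta)\le3\log M\le3n/8$, so we may assume $n\ge48$. Write $k=\hat K$ and $N_d=J_{\hat a}(K+de_{\hat a})-1$.

If $k=0$ or $N_1\ge3$, choose $d=1$. Otherwise choose the largest $d$ with $d^2\le k$ and $N_d\le2$. Put
$$u=\lfloor(k+d)/d^2\rfloor,\qquad Z=u(1+N_d).$$

**Lemma C.1.** *If $k\le3n/4$, then $r\le C\psi(Z)$.*

*Proof.* We may assume $\psi(Z)\le\log M$ and $U>k/n$. Then (2) gives $U<1$ and $\Theta_d(k,U)\le y$, where $y=12\psi(Z)/u$. Step 1 above shows that $y\ge1$. If $k=0$, then $r\le nU/(1-U)\le12\psi(Z)$.

Let $k\ge1$, and put $z=y^{1/d}-1$ and $V=(nU-k)/(1-U)$. We use the identity
$$\theta_j(p)-1=\frac{(n+1)p-(j+1)}{(j+1)(1-p)}.\tag{6}$$
The smallest factor in $\Theta_d(k,U)$ is $\theta_{k+d-1}(U)$, so that factor is at most $1+z$. Also $1/(1-U)=(n+V)/(n-k)$ and $d\le\sqrt k\le n/8$. Therefore
$$V\le(k+d)z+\frac d{1-U}\le2kz+4d+\frac V2,$$
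which gives $V\le4kz+8\sqrt k$. By (3) and Lemma A.3(a,d),
$$r\le\frac{V^2(1-U)}{nU}\le\frac{V^2}{V+k}=k\,\omega(V/k)\le32k\,\omega(z)+128\le\frac{32ky}{d^2}+128 .$$
Finally, $u\ge k/(2d^2)$ gives $ky/d^2\le24\psi(Z)$. ∎

### C.3 Entropy controls crowding

**Lemma C.2.** *If $\min_aL_a\le\frac12$, then $\mathbb EZ\le C(1+H)$.*

*Proof.* Both sides are continuous in $L$, so assume $0<L_a<1$ for all $a$. If $\hat K=0$, then $Z=1+N_1$. If $\hat K\ge1$ and $N_1\le2$, then $Z\le6\hat K/d^2$, and the maximality of $d$ gives either $\hat K<4d^2$ or $N_{2d}\ge3$. Hence, whenever $\hat K\ge1$,
$$Z\le24\Bigl(1+\hat KN_1\mathbf 1\{N_1\ge3\}+\hat K\sum_{d\ge2}d^{-2}\mathbf 1\{N_d\ge3\}\Bigr).\tag{7}$$

*Step 1: A race of independent coins.* Call a pair $t=(k,a)$ a *slot*. Its hazard is $h_t=\mathbb P\{K_a=k\mid K_a\ge k\}$, with $h_t=1$ for $k\ge n$. Toss independent coins with success probabilities $h_t$, and let $K_a$ be the first level $k$ at which recipe $a$ succeeds. This reproduces the distribution of the counts.

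The first successful slot is $T=(\hat K,\hat a)$. Given $T$, the later coins keep their distribution, and $N_d$ is at most the number of successes in the next $dM$ slots. For deterministic $F_t\ge0$,
$$\mathbb E\sum_{t\le T}h_tF_t=\mathbb EF_T.\tag{8}$$

Define $\beta_t$ by $h_{(k+1,a)}=(1+\beta_t)h_t$, and abbreviate $\theta_j=\theta_j(L_a)$. For $k<n$, we have $1/h_t=1+\theta_k+\theta_k\theta_{k+1}+\cdots$, and $\theta_j$ decreases in $j$. It follows that
$$0\le\beta_t=\theta_k-1+h_{(k+1,a)}\le\theta_k.\tag{9}$$
For $k\ge n$, $\beta_t=0$.

*Step 2: Entropy bounds the growth of the hazard.* We claim that
$$\mathbb E\bigl[(\hat K+1)\,\omega(\beta_T)\bigr]\le C(1+H).\tag{10}$$
First let $L_a\le0.9$ and $k<n$. Put $x=(|nL_a-k|+\sqrt{k+1})/(k+1)$, so that $1/x\le\sqrt{k+1}$. By (6), $\theta_k-1\le10x$, and $\theta_{k+i}\ge1-11x$ for $1\le i\le1/x$. If $x\le1/22$, then
$$\frac1{h_{(k+1,a)}}\ge\sum_{i=0}^{\lfloor1/x\rfloor}(1-11x)^i\ge\frac1{22x}.$$
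The bound $h_{(k+1,a)}\le22x$ is trivial for larger $x$. Thus $\beta_t\le32x$. Lemma A.3(a) and (3) now give
$$(k+1)\,\omega(\beta_t)\le C\bigl(1+n\,\mathrm{kl}(k/n\Vert L_a)\bigr).$$
By Lemma A.1, these recipes contribute at most $C(1+H)$ to (10).

Next let $L_a>0.9$, and choose $b$ with $L_b\le\frac12$. We have $\omega(\beta_t)\le\theta_k$ by (9), and $\mathbb P\{T=(k,a)\}\le\mathbb P\{K_a=k\}\mathbb P\{K_b\ge k\}$. So recipe $a$ contributes at most
$$n\sum_{k<n}\mathbb P\{K_a=k+1\}\mathbb P\{K_b\ge k\}\le n\,\mathbb P\{K_a\le K_b+1\}\le3n\,\mathbb E\,3^{K_b-K_a}\le3n(0.8)^n .$$
Since $M\le e^{n/8}$, these contributions have a bounded sum. This proves (10). By Lemma A.3(b), we also have $\mathbb E\beta_T\le C(1+H)$.

*Step 3: The hazard just after the winner.* Let $\Delta_t$ be the total hazard of the $M$ slots after $t$, and let $\lambda_k=\sum_ah_{(k,a)}$. Then
$$\Delta_t=\lambda_0+\sum_{s\le t}\beta_sh_s .$$
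For $t=(k,a)$, put $W_t=k\,\omega(\Delta_t)$. Both sequences are nondecreasing. We bound $\mathbb EW_T$ by an absorption argument like that in Garsia's inequality [14].

By convexity, the increment of $W$ at $t$ is at most $k\,\omega'(\Delta_t)\beta_th_t+\mathbf 1\{a=1,k\ge1\}\,\omega(\lambda_k)$. So (8) gives
$$\mathbb EW_T\le\mathbb E\bigl[\hat K\omega'(\Delta_T)\beta_T\bigr]+\sum_{k\ge1}\mathbb P\{\hat K\ge k\}\,\omega(\lambda_k).$$
By Lemma A.3(c), the first term is at most $\frac12\mathbb EW_T+8\,\mathbb E[\hat K\omega(\beta_T)]$. For the second, note that $\mathbb P\{\hat K=k\mid\hat K\ge k\}\ge1-e^{-\lambda_k}\ge\lambda_k/(1+\lambda_k)$. The sum is therefore at most
$$\mathbb E[\lambda_{\hat K};\hat K\ge1]\le\mathbb E[\Delta_T;\hat K\ge1]\le\lambda_0e^{-\lambda_0}+\mathbb E\beta_T,$$
where the last step uses (8). All terms are finite, so (10) yields
$$\mathbb EW_T\le C(1+H).\tag{11}$$

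*Step 4: One extra error.* If $\hat K=0$, then $N_1$ counts successes in the slots $(1,b)$ with $b<\hat a$. Thus
$$\mathbb E[N_1;\hat K=0]\le\mathbb E\sum_{t\le T}(1+\beta_t)h_t=1+\mathbb E\beta_T .$$
In general, $N_1\mathbf 1\{N_1\ge3\}$ is at most both $N_1$ and $N_1(N_1-1)$. Its mean given $T$ is therefore at most $\min\{\Delta_T,\Delta_T^2\}$. So the middle term in the parentheses of (7) has mean at most $2\,\mathbb EW_T$.

*Step 5: Several extra errors.* Let $S(t)=\mathbb P\{T\ge t\}$. When $S(t)>0$, let $t^*$ be the last slot with $S(t^*)\ge S(t)/2$. Then $\prod_{t\le s\le t^*}(1-h_s)<\frac12$, so the slots in $[t,t^*]$ have total hazard greater than $\frac12$.

Any $M$ consecutive slots starting no later than $t^*$ have total hazard at most $\Delta_{t^*}$. If $d\Delta_{t^*}\le\frac12$, the interval $[t,t^*]$ must therefore contain more than $dM$ slots. In that case the $dM$ slots after $t$ have total hazard at most $d\Delta_{t^*}$. A union bound over triples gives, for every $d$,
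$$\mathbb P\{N_d\ge3\mid T=t\}\le\min\{1,(2d\Delta_{t^*})^3\}.$$
Splitting the sum over powers of two at $d=1/(2\Delta_{t^*})$, we get
$$\sum_dd^{-2}\,\mathbb P\{N_d\ge3\mid T=t\}\le C\min\{1,\Delta_{t^*}^2\}\le C\,\omega(\Delta_{t^*}).$$
So the last term of (7) has mean at most $C\,\mathbb EW_{T^*}$. By Lemma A.2,
$$\mathbb P\{T^*\ge s\}=\mathbb P\{S(T)\le2S(s)\}\le2\,\mathbb P\{T\ge s\}.$$
Since $W$ is nonnegative and nondecreasing, $\mathbb EW_{T^*}\le2\,\mathbb EW_T$. Now (11) completes the proof. ∎

*Proof of Theorem 2, part 2.* By Hoeffding's inequality, $\mathbb P\{\hat K>3n/4\}\le e^{-n/8}$. This event contributes at most $\frac{3n}8e^{-n/8}\le2$ to $\mathbb Er$. Let $j=\lfloor H\rfloor+1$. Since $\psi$ is nondecreasing and $\psi(i)/i$ is nonincreasing, $\psi(Z)\le\psi(j)(1+Z/j)$. Lemmas C.1 and C.2 give $\mathbb Er\le C\psi(j)$. ∎

## D The sharp Gaussian price

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $\xi=\mu_{\hat a}-X_{\hat a}$ for the winner's optimism. The normal hazard $m(z)=\phi(z)/\Phi(-z)$ satisfies the standard relations $m(z)>z_+$ and $0<m'=m(m-z)<1$.

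### D.1 Upper bound

For $M\le j$, the claims follow from a union bound. Assume $M>j$.

*Step 1: Validity.* Condition on which $j$ recipes have the smallest scores, and on all the other scores. The $j$ selected scores are then independent normals truncated above at $x=X_{(j+1)}$. Each ratio $\Phi(X_a-\mu_a)/\Phi(x-\mu_a)$ is uniform. With probability at least $1-\delta$, all $j$ ratios are at least $\delta/j$. On that event, for $0<d\le D$,
$$y\ge\int_{\xi-D}^{\xi}m(z)\,dz\ge d\xi-d^2/2 .$$
Taking $d=\min\{D,\sqrt{2y}\}$ gives $\xi\le\sqrt{2y+y^2/D^2}$.

*Step 2: The hazard at the minimum.* Let $\lambda(x)=\sum_am(x-\mu_a)$ and $\Lambda(x)=\int_{-\infty}^x\lambda$. The pair $(\hat a,X_{\hat a})$ has density $m(x-\mu_a)e^{-\Lambda(x)}$. Two integrations by parts, whose boundary terms vanish, give
$$\mathbb E\lambda(X_{\hat a})^2=\int\lambda^3e^{-\Lambda}=2\int\lambda\lambda'e^{-\Lambda}=2\int\lambda''e^{-\Lambda}=2\,\mathbb E\frac{m''(-\xi)}{m(-\xi)} .$$
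Now $m''/m=(m-z)^2+m'-1\le(m-z)^2$. For $z\ge0$, this is at most $m'\le1$. For $z<0$, it is at most $z^2+2m'\le z^2+2$. Lemma A.1 gives $\mathbb E\xi_+^2\le2H+2$. Hence
$$\mathbb E\lambda(X_{\hat a})^2\le4H+8 .$$

*Step 3: A Hardy-type inequality.* Realize $X_a$ as the first point of a Poisson process with intensity $m(x-\mu_a)$, independently over $a$. The superposition has intensity $\lambda$. Its first point is $X_{(1)}$, and its $(j+1)$st point is at most $X_{(j+1)}$. With $\tilde\lambda=\lambda\circ\Lambda^{-1}$, this gives
$$D\ge\int_0^V\frac{ds}{\tilde\lambda(E+s)},$$
where $E\sim\mathrm{Exp}(1)$ and $V\sim\mathrm{Gamma}(j,1)$ are independent. By Hölder's inequality,
$$D^{-2}\le\Bigl(\int_0^Ve^{-s/2}ds\Bigr)^{-3}\int_0^Ve^{-3s/2}\,\tilde\lambda(E+s)^2\,ds .$$
Also $\mathbb E\tilde\lambda(E+s)^2\le e^s\,\mathbb E\tilde\lambda(E)^2\le e^s(4H+8)$. Therefore
$$\mathbb ED^{-2}\le(H+2)\,\mathbb E(1-e^{-V/2})^{-2}=c_j(H+2).$$
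Since $r=y+y^2/(2D^2)$, the stated bound follows. Dominated convergence gives $c_j\to1$. Taking $j=\lceil\log(1/\delta)\rceil+2$ proves $\kappa(\delta)\le(\frac12+o(1))\log^2(1/\delta)$.

### D.2 Lower bound

Suppose valid certificates satisfy $\mathbb E_\mu r\le\kappa H+A$ for all $M$ and $\mu$. For small $\delta$, define $Q$ and $t$ by
$$\log Q=\sqrt{\log(1/\delta)},\qquad t=\log(1/\delta)-2\log Q .$$
We first send a scale parameter $B$ to infinity with $\delta$ fixed. Constants in $O(\cdot)$ and $\asymp$ are universal.

*Step 1: A random instance.* Draw the means from a Poisson process on $[B,QB]$ with intensity $2/\phi(\mu)$, and list them in random order. An empty draw contributes zero radius, entropy and failure probability. Both assumed guarantees survive averaging over the means.

The pairs $(\mu_a,X_a)$ form a Poisson process with intensity $2e^{\mu x-x^2/2}$. Put $Y=-BX_{\hat a}$ and $G=\mu_{\hat a}/B$. Given all the scores, $G$ has density proportional to $e^{-gY}$ on $[1,Q]$.

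As $B\to\infty$, the joint density of $(Y,G)$ converges pointwise to
$$2e^{-gy}F(y),\qquad F(y)=\exp\Bigl(-2\int_1^Qe^{-gy}\frac{dg}g\Bigr),\qquad(y,g)\in\mathbb R\times[1,Q].$$
The limit is a probability density, under which $Y$ has distribution function $F$. By Scheffé's lemma, the convergence holds in $L^1$. Write $\mathbb E_\infty$ for expectation under the limit.

For $1/Q\le y\le1$, the integral in the exponent is $\log(1/y)+O(1)$. Hence $F(y)\asymp y^2$ on this range, and
$$I:=\int_{1/Q}^1F(y)\,y^{-3}dy\asymp\log Q .$$

*Step 2: The average entropy.* By Lemma A.2, $H(\mu)\le1+\mathbb E_\mu[-\log\Phi(-\xi)]$. We have $-\log\Phi(-z)\le\frac12(z_++1)^2+1$ and $\xi=BG+Y/B$. On $y>0$, the density of $Y$ is at most $2Qe^{-y}$ for every $B$. Thus
$$\limsup_{B\to\infty}\frac{2\,\mathbb EH}{B^2}\le\mathbb E_\infty G^2\le Q^2F(1/Q)+\int_{1/Q}^\infty\frac{4F(y)}{y^3}\,dy\le4I+O(1).\tag{12}$$

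*Step 3: Validity forces a large radius.* Let $\mathcal R=[2t/Q,1]$. Given scores with $Y\in\mathcal R$, the probability that $G>t/Y$ is
$$\frac{e^{-t}-e^{-QY}}{e^{-Y}-e^{-QY}}\ge\frac{e^{-t}}2 .$$
The event $\mathcal E=\{Y\in\mathcal R,\ U\le Bt/Y\}$ is determined by the scores and the seed. On it, $G>t/Y$ implies failure. So $\mathbb P(\mathcal E)\le2\delta e^t=2/Q^2$, and consequently $\mathbb E[Y^{-2};\mathcal E]\le1$.

On $\{Y\in\mathcal R\}\setminus\mathcal E$ we have $X_{\hat a}<0$, so $2r\ge B^2t^2/Y^2$. Moreover,
$$\mathbb E_\infty[Y^{-2};Y\in\mathcal R]=\int_{2t/Q}^12\,(e^{-y}-e^{-Qy})\frac{F(y)}{y^3}\,dy=2I-O(\log t).$$
Here omitting $[1/Q,2t/Q]$ costs $O(\log t)$, and replacing $e^{-y}-e^{-Qy}$ by $1$ costs $O(1)$, because $F(y)\asymp y^2$. Therefore
$$\liminf_{B\to\infty}\frac{2\,\mathbb Er}{B^2}\ge t^2\bigl(2I-O(\log t)\bigr).\tag{13}$$

*Step 4: Comparison.* Divide $\mathbb Er\le\kappa\,\mathbb EH+A$ by $B^2/2$ and let $B\to\infty$. The term $A$ disappears, and (12) and (13) give
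$$\kappa\ge t^2\,\frac{2I-O(\log t)}{4I+O(1)} .$$
As $\delta\to0$, we have $t\sim\log(1/\delta)$ and $I\asymp\sqrt{\log(1/\delta)}$. The right side is therefore $(\frac12-o(1))\log^2(1/\delta)$, which completes the proof of Theorem 6. ∎
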